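# Sufficient rank statistics and uniformly most powerful rank tests: a characterization by precedences and exceedances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove analogues, for two-sample ranks, of the Koopman–Pitman–Darmois theorem and of Pfanzagl's theorem on uniformly most powerful tests. For an alternative with piecewise smooth densities, a sufficient rank statistic with polynomially many values exists if and only if the P–P plot is a polygon with at most one oblique edge. A bounded number of runs at the two ends of the pooled sample is then sufficient. Without any smoothness, we determine all families of likelihood ratio ordered alternatives, complete separation excluded, that admit a uniformly most powerful rank test at all levels and sample sizes. Unless the family has only one P–P plot, the test can be based on a single precedence or exceedance count. For the shift model with an arbitrary density, such tests exist if and only if the density is exponential or reflected exponential.

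**AMS Subject Classification:** 62G10; 62B05; 62E10

## 1. Introduction

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples from distributions $F$ and $G$ with densities $f$ and $g$, and consider rank tests of $H_0:F=G$. Two of the simplest rank statistics are

$$
A_0=\#\{j:Y_j>\max_i X_i\},\qquad B_0=\#\{i:X_i<\min_j Y_j\}.
$$

Šidák and Vondráček [1] and Tukey [2] based tests on their sum, and Nelson [3] introduced precedence counts in life testing; see [4] for a survey. Stoimenova and Balakrishnan [5] moved the two thresholds into the interior of the samples. They obtained a family of statistics $V_\rho$ and compared their powers against Lehmann alternatives.

These statistics are usually recommended for their convenience. They also have an optimality property: Hájek and Šidák [6] showed that exceedance counts give locally most powerful rank tests against a uniform shift. This suggests two questions. When does a simple statistic carry all the information in the ranks? When is one rank test best against a whole family of alternatives?

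For the original observations, both answers are classical. Under regularity conditions, sufficient statistics of bounded dimension exist only in exponential families [7–9]; see [10] for discrete sample spaces and [11] for location families. Pfanzagl [12] obtained the same families from the existence of uniformly most powerful (UMP) tests at all sample sizes. These arguments rest on the product form of the likelihood, which the rank likelihood does not have.

Work on ranks has taken other directions. Hoeffding [13] and Lehmann [14] derived formulas for rank order probabilities and locally optimal tests. Savage [15], Switzer [16], and Savage, Sobel and Woodworth [17] studied comparisons between rank orders that hold throughout a given class of alternatives. Asymptotic theory for non-regular densities is developed in [18], and approximate optimization of rank statistics against specified alternatives is considered in [19]. We know of no earlier characterization of the models in which exact reduction or exact uniform optimality is possible.

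This paper gives such characterizations. For sufficiency we treat piecewise smooth alternatives and a wide class of shift models. For UMP tests we treat likelihood ratio ordered alternatives and all shift models with a density. In each case, the part played by exponential families is taken over by alternatives whose rank likelihood depends only on counts at the ends of the pooled sample. The direct halves of our theorems are elementary and extend the calculation in [6]. The contribution lies in the converses.

Section 2 describes the rank likelihood ratio. Sufficient statistics are treated in Section 3 and UMP tests in Section 4. Section 5 discusses consequences and limitations. The proofs are given in the Appendix.

## 2. The rank likelihood ratio

Put $N=m+n$. Reading the pooled sample from left to right gives a word $w$ with $m$ letters $\mathsf x$ and $n$ letters $\mathsf y$. We call $(m,n)$ its *content*. Write $F_{\mathsf x}=F$ and $F_{\mathsf y}=G$, and for an interval $I$ let

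$$
S_I(w)=\int_{t_1<\dots<t_N,\ t_i\in I}dF_{w_1}(t_1)\cdots dF_{w_N}(t_N),\qquad S_I(\emptyset)=1 .
$$

The probability of $w$ is $P(w)=m!\,n!\,S_{\mathbb R}(w)$, and its likelihood ratio with respect to $H_0$ is $L(w)=N!\,S_{\mathbb R}(w)$. These quantities depend on $(F,G)$ only through the *P–P plot*, the curve $t\mapsto(F(t),G(t))$ from $(0,0)$ to $(1,1)$. We therefore also index $S$ by arcs of the plot.

If an arc $I$ is immediately followed by an arc $I'$, then (Chen [20])

$$
S_{I\cup I'}(w)=\sum_{j=0}^N S_I(w_1\cdots w_j)\,S_{I'}(w_{j+1}\cdots w_N). \tag{1}
$$

On a straight segment with increments $(a,b)$, we have $S(w)=a^mb^n/N!$. For the polygon with vertices $(0,0)$, $(p,0)$, $(1,1-q)$, $(1,1)$, where $0\le p,q<1$, this gives

$$
L(w)=\sum_{i=0}^{B_0}\sum_{j=0}^{A_0}\frac{N!}{i!\,j!\,(N-i-j)!}\;p^i(1-p)^{m-i}\,q^j(1-q)^{n-j}. \tag{2}
$$

**Example 1.** The insulating fluid data analysed in [5] give the word $\mathsf x^5\mathsf y^3\mathsf x^2\mathsf y^2\mathsf x^2\mathsf y^2\mathsf x\,\mathsf y^3$. Under any alternative of the form (2), its likelihood is determined by $B_0=5$ and $A_0=3$. The order of the twelve central observations is irrelevant.

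We shall use one consequence of the Neyman–Pearson lemma. If $L(w)>L(w')$, then at level $P_{H_0}(L\ge L(w))$ the most powerful rank test is unique. It rejects at $w$ and accepts at $w'$.

## 3. Sufficient rank statistics

### 3.1. A single alternative

A rank statistic $T$ is *sufficient* for a family of alternatives if $L$ is a function of $T$ for every member of the family. Equivalently, a most powerful rank test against each member can be based on $T$ at every level.

For a single alternative, let $K(m,n)$ be the number of distinct values of $L$ on words of content $(m,n)$. This is the least possible number of values of a sufficient rank statistic.

On a finite sample space, the number of values is the natural substitute for dimension. A vector of $d$ counts takes at most $(N+1)^d$ values, whereas there are $\binom Nn$ words. We say that a statistic, defined for all $m,n\ge1$, has *polynomial size* if it takes at most $N^d$ values for some fixed $d$.

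A density is *piecewise smooth* if finitely many points cut the line into open intervals on each of which it is either zero, or positive and infinitely differentiable. Nothing is assumed at the cut points. The edges of a polygon are its maximal straight segments, and an edge is *oblique* if it is neither horizontal nor vertical.

**Theorem 3.1.** *Let $f$ and $g$ be piecewise smooth. The following are equivalent.*

1. *There is a sufficient rank statistic of polynomial size.*
2. *The P–P plot is a polygon with at most one oblique edge.*
3. *For some fixed $k$, the first $k$ runs and the last $k$ runs of $w$ are sufficient for all $m,n$.*

*If these conditions fail, then*

$$
\frac{\log K(m,n)}{\log\min(m,n)}\to\infty\qquad\text{as }\min(m,n)\to\infty. \tag{3}
$$

By (3), a polynomial bound along any one sequence of equal sample sizes tending to infinity already forces conditions 2 and 3. If the plot is also convex, a polygon as in condition 2 either has the form (2) or describes complete separation of the samples. Hence, for piecewise smooth densities with $g/f$ nondecreasing, some statistic of polynomial size is sufficient only if $(A_0,B_0)$ is.

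### 3.2. Shift alternatives

Now let $G(x)=F(x-\theta)$ with $F$ fixed and $\theta>0$ unknown. Here smoothness can be replaced by an integrability and support condition.

**Theorem 3.2.** *Suppose that $f$ is piecewise smooth, or that $f$ is square integrable and $\{f>0\}$ is an interval up to a null set. The shift model has a sufficient rank statistic of polynomial size if and only if, for some real $\kappa$, $f(x)$ is proportional to $e^{\kappa x}$ on an interval and vanishes elsewhere, almost everywhere. In that case $(A_0,B_0)$ is sufficient.*

These are the uniform, exponential and truncated exponential densities and their reflections.

## 4. Uniformly most powerful rank tests

Call two alternatives, with likelihood ratios $L$ and $\tilde L$, *concordant* if

$$
\{L(w)-L(w')\}\{\tilde L(w)-\tilde L(w')\}\ge0 \tag{4}
$$

for all words $w,w'$ of equal content.

A family has a UMP rank test at all levels and sample sizes if and only if its members are pairwise concordant. Indeed, under concordance one ordering of the words makes every likelihood ratio nonincreasing. Conversely, suppose that $L(w)>L(w')$ and $\tilde L(w)<\tilde L(w')$. Then the unique test described at the end of Section 2 is not most powerful for $\tilde L$.

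### 4.1. Likelihood ratio ordered alternatives

An alternative is *likelihood ratio ordered* if its plot is convex, that is, if $g/f$, with values in $[0,\infty]$, has a nondecreasing version. We call it *proper* if $F\ne G$ and $P(X_1<Y_1)<1$. Complete separation is excluded because it is concordant with every alternative under which $\mathsf x^m\mathsf y^n$ is always a most likely word.

An alternative has *precedence type* if it is of the form (2) with $p>0$ and $q=0$. This means that $G$ is $F$ truncated from the left. It has *exceedance type* if $p=0$ and $q>0$, so that $F$ is $G$ truncated from the right.

**Theorem 4.1.** *Consider a family of proper likelihood ratio ordered alternatives containing at least two different P–P plots. A UMP rank test exists at every level and for all $m,n$ if and only if all members have precedence type or all have exceedance type. The test may be taken to reject for large $B_0$ in the first case and for large $A_0$ in the second.*

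No smoothness is assumed. Apart from these two types, a proper convex plot is therefore identified, among all such plots, by its most powerful rank tests.

### 4.2. Shift alternatives

For shifts, the ordering assumption can be dropped as well.

**Theorem 4.2.** *Let $F$ have an arbitrary density. A UMP rank test against $G(x)=F(x-\theta)$, $\theta>0$, exists at every level and for all $m,n$ if and only if $X_1$ or $-X_1$ has an exponential distribution, up to location and scale.*

**Example 2.** The uniform distribution on $(0,1)$ satisfies Theorem 3.2 but has no UMP rank test in general. For $\theta<1$, formula (2) holds with $p=q=\theta$. Put $t=\theta/(1-\theta)$. Up to a common factor,

$$
L(\mathsf{xyxxxy})=1+12t+30t^2,\qquad L(\mathsf{xxxyyx})=1+6t+15t^2+20t^3 .
$$

These values are $43$ and $42$ at $\theta=1/2$, but $145$ and $233$ at $\theta=2/3$.

## 5. Discussion

### 5.1. Comparative comments

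The Wilcoxon, Smirnov, Cramér–von Mises, runs and maximal precedence statistics all have polynomial size. So does each $V_\rho$, and so does any fixed finite collection of such statistics. By Theorem 3.1, no such collection is sufficient, for large $m=n$, against even one normal shift, logistic shift or Lehmann alternative.

For the Lehmann alternatives $1-G=(1-F)^{1/\eta}$, $\eta>1$, used in [5], Theorem 4.1 adds that no two values of $\eta$ share their most powerful rank tests at all levels and sample sizes. The same holds for two different positive normal shifts. Thus passing to ranks destroys the uniform optimality found in the exponential scale and normal location families.

### 5.2. Remarks on the assumptions

The proof of (3) for a curved plot uses only one smooth curved arc, with no condition elsewhere. We do not know whether Theorem 3.1 holds for all pairs of densities.

Theorems 4.1 and 4.2 assume optimality at every level, whereas Pfanzagl's theorem needs only one. Their proofs also use very unequal sample sizes. All our results concern exact optimality, and they do not say that a simple statistic loses much power.

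## Appendix. Proofs of Theorems

We write $|u|$ for the length of a word and $U_{i:k}$ for uniform order statistics. The letters $c$ and $C$ denote positive constants that do not depend on the sample sizes and may change from line to line.

### Proof of Theorem 3.1

Call an arc made of finitely many horizontal and vertical edges a *staircase*. On a staircase, $S(u)=0$ whenever $u$ has more runs than the staircase has edges. On an oblique edge, $S(u)$ depends only on the content of $u$. By (1), condition 2 therefore implies condition 3, which clearly implies condition 1.

It remains to prove (3) when condition 2 fails. There are two cases:

- $(g/f)'\neq0$ at some point near which both densities are smooth and positive;
- the plot is a polygon with at least two oblique edges.

Both cases are symmetric in the samples, so we assume $m\ge n$.

In each case we construct local changes of a word whose effects have different orders of magnitude. The recursion in Lemma A.1 is Mal'cev's [22] variant of Prouhet's construction [21]. Counting values by separating scales is familiar from the study of sum sets [23].

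**Case 1: a curved arc.** After an increasing change of variable, $f=1$ on a compact interval $I$ of length at most one. The function $\ell=g$ is smooth and positive there, and $\ell'(t_0)\ne0$ at an interior point $t_0$. For a word $u$ of length $k$ and $[s,s+h]\subset I$, put

$$
\phi_u(s,h)=k!\,h^{-k}S_{[s,s+h]}(u)=E\prod_{i:u_i=\mathsf y}\ell(s+hU_{i:k}).
$$

**Lemma A.1.** *For every $r\ge1$ there are words $a_r,b_r$ of equal content and a smooth function $\gamma$ with $\gamma(t_0)>0$ such that*

$$
\phi_{a_r}(s,h)-\phi_{b_r}(s,h)=\gamma(s)h^r+O(h^{r+1})
$$

*uniformly for $s$ near $t_0$.*

*Proof.* Since the words may be interchanged, it suffices to obtain $\gamma(t_0)\ne0$. For $r=1$, the words $\mathsf{xy}$ and $\mathsf{yx}$ give $\gamma=\ell'/3$.

Let $\partial=d/ds$, and consider the formal power series of operators

$$
\mathcal D_{\mathsf x}=\sum_{j\ge0}\varepsilon^j\partial^j,\qquad \mathcal D_{\mathsf y}=\mathcal D_{\mathsf x}\circ\ell,\qquad \mathcal D_u=\mathcal D_{u_1}\cdots\mathcal D_{u_k}.
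$$

The series $\mathcal D_{\mathsf x}\chi(s)$ is the formal Taylor expansion of $E\chi(s+\varepsilon\xi)$ for a standard exponential variable $\xi$. Normalized partial sums of exponential variables are uniform order statistics, independent of the total. Hence $\mathcal D_u\mathcal D_{\mathsf x}\chi(s)$ is the expansion of $E\{\phi_u(s,\varepsilon\zeta)\chi(s+\varepsilon\zeta)\}$, where $\zeta$ is gamma with shape $k+1$.

If $a,b$ have length $k$ and $\phi_a-\phi_b$ has Taylor series $\sum_j\gamma_j(s)h^j$, it follows that

$$
(\mathcal D_a-\mathcal D_b)\mathcal D_{\mathsf x}=\sum_{i,j\ge0}\varepsilon^{i+j}\frac{(k+i+j)!}{k!\,i!}\,\gamma_j\,\partial^i. \tag{5}
$$

Thus $\gamma_0,\dots,\gamma_{r-1}$ vanish near $t_0$ exactly when $\mathcal D_a-\mathcal D_b$ is divisible by $\varepsilon^r$ there. The coefficient of $\varepsilon^r$ is then multiplication by $\alpha=(k+r)!\,\gamma_r/k!$.

Say that a series has type $(\beta,\kappa)$ if it equals $\beta+\varepsilon(\kappa\beta\partial+\omega)+O(\varepsilon^2)$ for some function $\omega$. The series $\mathcal D_{\mathsf x}$ and $\mathcal D_{\mathsf y}$ have types $(1,1)$ and $(\ell,1)$. Under composition, the first entries multiply and the second entries add. For series $\mathcal A_i$ of types $(\beta_i,\kappa_i)$ with nonvanishing $\beta_i$, direct multiplication gives

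$$
\mathcal A_1\mathcal A_2\mathcal A_3-\mathcal A_3\mathcal A_2\mathcal A_1
=\varepsilon\,\beta_1\beta_2\beta_3\sum_{i<j}\Big(\kappa_i\frac{\beta_j'}{\beta_j}-\kappa_j\frac{\beta_i'}{\beta_i}\Big)+O(\varepsilon^2). \tag{6}
$$

Suppose that $a,b$ satisfy the lemma for $r$. Multiplying (5) on the right by $1-\varepsilon\partial$ shows that $\mathcal A_1=\varepsilon^{-r}(\mathcal D_a-\mathcal D_b)$ has type $(\alpha,k+r)$. Take $\mathcal A_2=\mathcal D_z$ for a letter $z$, and $\mathcal A_3=\mathcal D_b$, so that $\kappa_3=k$. The left side of (6) is then $\varepsilon^{-r}(\mathcal D_{azb}-\mathcal D_{bza})$.

The sums in (6) for $z=\mathsf y$ and $z=\mathsf x$ differ by $(\kappa_1-\kappa_3)\ell'/\ell=r\ell'/\ell$. One of them is therefore nonzero at $t_0$. For that letter, the words $azb$ and $bza$ satisfy the lemma for $r+1$. ∎

Fix an integer $D$, and shrink $I$ around $t_0$ so that

$$
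ch^r\le\phi_{a_r}(s,h)/\phi_{b_r}(s,h)-1\le Ch^r\qquad(r\le D,\ [s,s+h]\subset I). \tag{7}
$$

Let $M=\lfloor n^{1/2}\rfloor$ and $Q=\lfloor n^{1/8}\rfloor$. For $\mathbf j\in\{0,\dots,Q\}^D$, form by concatenation

$$
u_{\mathbf j}=\prod_{r=1}^D(a_r\mathsf x)^{j_r}(b_r\mathsf x)^{Q-j_r},\qquad v_{\mathbf j}=\mathsf x\,u_{\mathbf j}\,\mathsf x^M\,\mathsf x .
$$

All $u_{\mathbf j}$ have the same length $R=O(Q)$ and the same number $\nu$ of letters $\mathsf y$. Put $k=R+M$ and $\phi_{\mathbf j}=\phi_{u_{\mathbf j}\mathsf x^M}$.

*Effect of one change.* Let $[s,s+\tau]\subset I$. The product inside the expectation defining $\phi_{\mathbf j}(s,\tau)$ lies between $\ell(s)^\nu e^{-CQW}$ and $\ell(s)^\nu e^{CQW}$, where $W=U_{R:k}$. Comparison of moments gives $Ee^{tW}\le(1-t/M)^{-R}$ for $0\le t<M$. This is bounded when $t=O(Q)$. In particular, $\phi_{\mathbf j}\le C\ell(s)^\nu$.

Raising $j_r$ by one replaces a block $b_r$ by $a_r$. The two letters flanking that block are at distance $\tau V$, where $V$ is a sum of a fixed number of uniform spacings. Hence $EV^t\asymp M^{-t}$ for fixed $t>0$. The Cauchy–Schwarz inequality gives

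$$
E(e^{CQW}V^r)\le CM^{-r},\qquad E(e^{-CQW}V^r)\ge\frac{(EV^{r/2})^2}{Ee^{CQW}}\ge cM^{-r}.
$$

Condition on all points outside the block and apply (7). This shows that raising $j_r$ by one increases $\phi_{\mathbf j}(s,\tau)$ by an amount between $c\,\ell(s)^\nu(\tau/M)^r$ and $C\ell(s)^\nu(\tau/M)^r$.

*Separation of values.* Complete $v_{\mathbf j}$ to a word $w_{\mathbf j}=v^-v_{\mathbf j}v^+$ of content $(m,n)$, with $v^\pm$ not depending on $\mathbf j$. Write $P(w_{\mathbf j})=P^{\rm in}_{\mathbf j}+P^{\rm out}_{\mathbf j}$, according to whether or not all observations forming $v_{\mathbf j}$ lie in $I$. Integrating over the positions of the first and last of these observations gives

$$
P^{\rm in}_{\mathbf j}=\int \ell(s)^{-\nu}\phi_{\mathbf j}(s,\tau)\,d\pi ,
$$

where, on the set $\{[s,s+\tau]\subset I\}$,

$$
d\pi=m!\,n!\;S_{(-\infty,s)}(v^-)\,\ell(s)^\nu\frac{\tau^k}{k!}\,S_{(s+\tau,\infty)}(v^+)\,ds\,d\tau .
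$$

Put $Z_r=\int(\tau/M)^rd\pi$, so that $Z_{r+1}\le Z_r/M$. If $r$ is the first coordinate in which $\mathbf j$ and $\mathbf j'$ differ, then for large $n$

$$
|P^{\rm in}_{\mathbf j}-P^{\rm in}_{\mathbf j'}|\ge cZ_r-CDQZ_r/M\ge c_0Z_D, \tag{8}
$$

where $c_0>0$ does not depend on $v^\pm$.

*Choice of $v^\pm$.* Let $H=(mF+nG)/N$. Choose $\delta>0$ such that $F$ and $G$ both give mass at least $3\delta$ to each of the two parts into which $t_0$ divides $I$. Let $\mathcal V$ be the set of completions $(v^-,v^+)$ with $\big||v^-|-NH(t_0)\big|\le\delta N$.

For fixed $|v^-|$, the events counted by the various $P^{\rm out}_{\mathbf j}$ are disjoint. For large $n$, each of them forces the number of observations below an endpoint of $I$ to differ from its mean by at least $\delta N$. Hoeffding's inequality yields

$$
\sum_{\mathcal V}\sum_{\mathbf j}P^{\rm out}_{\mathbf j}\le4(N+1)e^{-2\delta^2N}. \tag{9}
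$$

Next divide $[t_0,t_0+N^{-1/2}]$ into $|v_{\mathbf 0}|=O(\sqrt N)$ equal cells. Consider the event that specified observations fall one in each cell and spell $v_{\mathbf 0}$, that all others avoid this interval, and that the resulting completion belongs to $\mathcal V$. Its probability is at least

$$
\tfrac12(c/N)^{|v_{\mathbf 0}|}e^{-C\sqrt N},
$$

and on this event $\tau\ge N^{-1/2}/2$. Since $\phi_{\mathbf 0}\le C\ell(s)^\nu$, we obtain $\sum_{\mathcal V}Z_D\ge e^{-C\sqrt N\log N}$.

Comparison with (9) shows that, for large $n$, some completion has $\sum_{\mathbf j}P^{\rm out}_{\mathbf j}<c_0Z_D$. By (8), its words $w_{\mathbf j}$ have pairwise different probabilities. Thus $K(m,n)\ge n^{D/8}$ for all large $n$. Since $D$ was arbitrary, (3) follows.

**Case 2: two oblique edges.** The plot begins with arcs $\sigma_0,E_1,\sigma_1,E_2$, where $E_1,E_2$ are the first two oblique edges and $\sigma_0,\sigma_1$ are staircases, possibly empty.

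Multiplying $dF$ and $dG$ by positive constants does not affect the number of values of $S$ for a given content. We may therefore assume that $E_1$ has increments $(1,1)$. Let $E_2$ have increments $(\tau_0,\lambda\tau_0)$. If $\sigma_1$ is empty, then $\lambda\ne1$.

Fix an integer $k$ larger than the number of edges in either staircase. Put $a=(\mathsf{xy})^k$, $b=(\mathsf{yx})^k$, $M=\lfloor n/2\rfloor$ and $Q=\lfloor n^{1/(2k+2)}\rfloor$. Consider the $2^Q$ words

$$
w=u\,\mathsf x^Mv,\qquad u=a^Qz_1\cdots z_Q\,a,\qquad z_i\in\{a,b\},
$$

where a fixed word $v$ completes the content. Let $R=|u|=O(Q)$. We show that these words have different probabilities when $n$ is large.

Cut the plot at the beginning of $E_2$, and write (1) as $S(w)=\sum_jS_j^-S_j^+$. Then

$$
S_j^-=\sum_{i\le j}e(j-i)\,S_{\sigma_1}(w_{j-i+1}\cdots w_j),\qquad
e(j)=\sum_{i\le j}\frac{S_{\sigma_0}(w_1\cdots w_i)}{(j-i)!}. \tag{10}
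$$

Only terms with $i<k$ contribute to $e(j)$. Hence $e$ is the same positive function for all our words. It satisfies $e(j-1)\le je(j)$, and also $e(j-1)\ge(j-k)e(j)$ for $j\ge k$.

For $j\ge R$, neither $S_j^-$ nor $S_j^+$ depends on the $z_i$, because $\sigma_1$ cannot carry the last block $a$. For $j\le R$, only terms with $i<2k$ contribute to $S_j^-$, because the runs of $u$ have length at most two. Therefore $S_j^-\le CR^{2k}e(j)$ for $j\le R$.

Let $\nu_j$ be the number of letters $\mathsf y$ in $u_{j+1}\cdots u_R$. We claim that, uniformly in $j\le R$ and in the $z_i$,

$$
S_j^+=(1+o(1))\lambda^{\nu_j}T_j,\qquad 0<T_{j-1}\le CT_j/M, \tag{11}
$$

where $T_j$ does not depend on the $z_i$.

To see this, fix the position $t$ of the last letter of $\mathsf x^M$. Let $\tau$ be the $F$-mass between the beginning of $E_2$ and $t$, and put $l=R-j$. If this arc were straight with slope $\lambda$, the preceding $l+M-1$ letters would have weight

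$$
\lambda^{\nu_j}\tau^{l+M-1}/(l+M-1)!\,.
$$

The true weight can differ only through configurations in which the last letter of $u$ lies beyond $E_2$. This requires $\tau\ge\tau_0$. On either the true or the straight arc, those configurations have weight at most $C^l(\tau-\tau_0)^{M-1}/(M-1)!$. The relative error is thus at most $(CM)^Re^{-cM}\to0$. This proves (11) with

$$
T_j=\int\frac{\tau^{R-j+M-1}}{(R-j+M-1)!}\,S_{(t,\infty)}(v)\,dF(t),
$$

the integral being over $t$ beyond the beginning of $E_2$. It is positive because $E_2$ can carry any word.

Now let $w,w'$ be two different words of our family. Their last difference is at the end $j_0$ of a block, and $j_0\ge2kQ$.

- *Suppose that $\sigma_1$ is empty.* Take $j=j_0-1$. Here $S_i^-=e(i)$, so all terms with index above $j$ agree. By (11), the ratio of the two terms with index $j$ is $\lambda^{\pm1}(1+o(1))$.
- *Suppose that $\sigma_1$ has $l\ge1$ edges.* It carries exactly one of the two alternating words of length $l$. So $S_{\sigma_1}$ distinguishes the subwords of $w,w'$ of length $l$ ending at $j_0$. Let $j\in[j_0,R)$ be the last position at which it distinguishes two subwords of equal length ending there. All later terms agree, and so do the factors $S_j^+$. The relevant values of $S_{\sigma_1}$ belong to a fixed finite set, and $e(i-1)/e(i)\to\infty$. Hence, by (10), the factors $S_j^-$ differ by at least $ce(j)$.

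In both situations, the terms with index $j$ differ by at least $ce(j)S^*$, where $S^*$ is the larger of the two values of $S_j^+$. By (11), the earlier terms sum to at most

$$
CR^{2k}e(j)S^*\sum_{i\ge1}(CR/M)^i=o(e(j)S^*),
$$

since $R^{2k+1}/M\to0$. Thus $S(w)\ne S(w')$, so $K(m,n)\ge2^Q$ and (3) follows. ∎

### Proof of Theorem 3.2

For the stated densities, each plot has the form (2) or describes complete separation. Hence $(A_0,B_0)$ is sufficient. Conversely, assume that there is a sufficient statistic of polynomial size.

*Piecewise smooth densities.* By Theorem 3.1, each plot is a polygon with at most one oblique edge. For small $\theta$, every interval on which $f$ is smooth and positive contributes an oblique arc. A gap in the support would separate two such arcs by a staircase. So the support is an interval, and $f(x-\theta)/f(x)$ is almost everywhere constant on the overlap of the two supports.

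It follows that $(\log f)'$ is constant on each piece. Since the ratio has one value throughout the overlap, these constants agree and $f$ has no jumps inside its support. This is the stated form.

*Square integrable densities.* We show that $f$ has a piecewise smooth version. Write $z_i=1$ if $w_i=\mathsf y$, and $z_i=0$ otherwise. Differentiating the constraints $t_i+\theta z_i<t_{i+1}+\theta z_{i+1}$ gives

$$
\frac{dS_{\mathbb R}(w)}{d\theta}=\sum_{i=1}^{N-1}(z_{i+1}-z_i)\int S_{(-\infty,t)}(w_1\cdots w_{i-1})\,f(t)f(t-\theta)\,S_{(t,\infty)}(w_{i+2}\cdots w_N)\,dt .
$$

This holds first for continuous $f$ with compact support. Its integrated form extends to our $f$ by approximation in $L^1\cap L^2$, and the right side is continuous in $\theta$.

Put $J=f\circ F^{-1}\in L^1(0,1)$, $\beta_0=\beta_N=0$, and

$$
\beta_i=\int_0^1\binom{N-2}{i-1}u^{i-1}(1-u)^{N-i-1}J(u)\,du\qquad(0<i<N).
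$$

Taking $\theta=0$ shows that $T(w)=\sum_iz_i(\beta_{i-1}-\beta_i)$ is a function of any sufficient statistic. So $T$ has polynomial size.

Suppose that $J$ is not almost everywhere a polynomial. Let $\mathcal E$ be the shift $i\mapsto i+1$. The polynomial $\pi_r(\mathcal E)=\prod_{j=0}^{r-1}(1-\mathcal E^{2^j})$ has $2^r$ coefficients, half equal to $1$ and half to $-1$. Consider the window $i+1,\dots,i+2^r$. Moving letters $\mathsf y$ from its negative places to its positive places changes $T$ by

$$
\sigma_r(i)=\big((1-\mathcal E)\pi_r(\mathcal E)\beta\big)_i .
$$

Fourier inversion for binomial probabilities gives

$$
|(1-\mathcal E)^k\beta_i|\le C_kN^{-k/2} \tag{12}
$$

when $i/N$ stays in a compact subset of $(0,1)$; values of $u$ near $0$ or $1$ contribute exponentially little. In particular, $|\sigma_r(i)|\le CN^{-(r+1)/2}$.

For each $r$, choose a smooth $\chi$ with compact support in $(0,1)$ and $\int\chi^{(r+1)}J\neq0$. The measures $\sum_i\beta_i\delta_{i/N}$ converge weakly to $J(u)\,du$. Summation by parts therefore shows that $N^{r+1}\sum_i\chi(i/N)\sigma_r(i)$ has a nonzero limit. So $|\sigma_r(i_0)|\ge cN^{-r-2}$ for some $i_0$ with $i_0/N$ in the support of $\chi$.

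Take $k=4r+12$. For every integer $1\le h\le N^{1/4}$, (12) gives

$$
(1-\mathcal E^h)^k\sigma_r(i_0)=O(N^{-r-3}).
$$

Hence $|\sigma_r(i_0+jh)|\ge cN^{-r-2}$ for some $1\le j\le k$. As $h$ varies, this produces at least $cN^{1/4}$ windows with that lower bound.

Fix $D$, and take orders $r_1=1$ and $r_{j+1}=2r_j+6$. For each of $r_1,\dots,r_D$, select $\lfloor N^{1/5}\rfloor$ of these windows, with all selected windows disjoint. Fill the remaining positions with $\mathsf x$, and orient each change so that it increases $T$.

One change of order $r_j$ exceeds the total effect of all changes of higher order. Making the first $l_j$ changes of order $r_j$, for all possible $(l_1,\dots,l_D)$, therefore gives at least $N^{D/5}$ values of $T$ on words of one content. For large $D$, this contradicts polynomial size.

Thus $J$ is a polynomial, and $F'=J(F)$ on the open interval supporting $f$. So $F$ is smooth there. Its derivative cannot vanish there, since uniqueness for this differential equation would make $F$ constant. The piecewise smooth case now applies. ∎

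### Proof of Theorem 4.1

For any alternative, let $\mu$ be the distribution of $F(Y_1)$, and let $\ell$ be the density of its absolutely continuous part. The word has the same distribution as for a uniform $X$-sample and a $Y$-sample from $\mu$.

Fix $n$ and let $m\to\infty$ along one infinite $X$-sequence. The order of the $X$'s and the placements of the $Y$'s among them generate increasing finite $\sigma$-fields, on which the likelihood ratio is $L$. In the limit they determine all $F(X_i)$ and all $y_j=F(Y_j)$. The martingale convergence theorem for likelihood ratios therefore gives, almost surely under $H_0$,

$$
L\to\prod_{j=1}^n\ell(y_j). \tag{13}
$$

Along these sequences, $B_0/m\to\min_jy_j$, and the words eventually end in $\mathsf x$.

**Lemma A.2.** *For two arbitrary concordant alternatives, put $E=\{\ell>0\}$ and $\tilde E=\{\tilde\ell>0\}$. Up to null sets:*

1. *one of $E,\tilde E$ contains the other;*
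2. *if $E$ is strictly contained in $\tilde E$, then $\tilde\ell$ is constant on $E$;*
3. *if $E=\tilde E$ and neither density is constant there, then $\tilde\ell=C\ell^\gamma$ for some $\gamma>0$.*

*Proof.* Apply (4) and (13) to two independent sequences. For every $n$ and almost all $y,y'\in(0,1)^n$,

$$
\Big\{\prod\ell(y_j)-\prod\ell(y_j')\Big\}\Big\{\prod\tilde\ell(y_j)-\prod\tilde\ell(y_j')\Big\}\ge0. \tag{14}
$$

Assertion 1 follows by taking $n=1$.

If assertion 2 fails, there are sets $E_1,E_2\subset E$ and $E_0\subset\tilde E\setminus E$ of positive measure with $\sup_{E_1}\tilde\ell<\inf_{E_2}\tilde\ell$ and $\inf_{E_0}\tilde\ell>0$. For large $n$, (14) then fails for $y\in E_1^n$ and $y'\in E_0\times E_2^{n-1}$.

For assertion 3, let $\Sigma$ be the support of the distribution of $(\log\ell,\log\tilde\ell)$ on $E$. By (14), the additive group generated by $\Sigma-\Sigma$ avoids the open second and fourth quadrants. A group containing two linearly independent vectors meets every open quadrant. Hence $\Sigma$ lies on a line, and its slope is positive and finite because neither coordinate is constant. ∎

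So far we have recovered the exponential families of the classical theory. The next lemma shows that ranks exclude them. Its starting point, a large-deviation limit for rank likelihoods, is in the spirit of Berk and Savage [24].

**Lemma A.3.** *Let two alternatives be concordant. Suppose that, on an open interval, $\mu$ and $\tilde\mu$ are absolutely continuous with densities $\ell$ and $C\ell^\gamma$, where $\gamma>0$ and $\ell$ is positive, monotone and not constant. Then $\gamma=1$.*

*Proof.* Otherwise we may assume $\gamma<1$, by interchanging the alternatives. Put $\psi=\log\ell$, and choose a point $z_0$ of the open interval in the support of the measure $d\psi$. Take compact subintervals $I,I'$ with $z_0\in\operatorname{int}I$ and $I\subset\operatorname{int}I'$. Redefine $\psi$ outside $I'$ so that it is bounded and monotone on $[0,1]$.

For a small $\varepsilon>0$, let $\mathcal C$ consist of the continuous functions $\rho$ on $[0,1]$ that satisfy $0<\rho<\varepsilon$ on $\operatorname{int}I$ and vanish elsewhere. Put $R(t)=\int_0^t\rho$. Let $w_N(\rho)$ be the word of length $N$ whose first $i$ letters contain $\lfloor NR(i/N)\rfloor$ letters $\mathsf y$, for every $i$. Its content depends only on $N$ and $\int\rho$.

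*Step 1: the limit of the likelihood.* Put

$$
L^*(w)=E\exp\sum_{i:w_i=\mathsf y}\psi(U_{i:N}).
$$

Configurations with all $Y$'s in $I'$ contribute equally to $L$ and $L^*$. If the word is $w_N(\rho)$ and some $Y$ is outside $I'$, then the empirical distribution function of the $X$'s deviates by a fixed $\delta>0$ at an endpoint of $I'$. Hence

$$
|L-L^*|\le4\binom Nn\big(1+e^{n\|\psi\|_\infty}\big)e^{-2\delta^2m},\qquad L^*\ge e^{-n\|\psi\|_\infty}.
$$

Since $n\le\varepsilon N$, we have $L/L^*\to1$ if $\varepsilon$ is small enough.

By summation by parts, the exponent in $L^*$ equals $N\Psi_\rho(H_N)+O(1)$. Here $H_N$ is the empirical distribution function of the $N$ uniform variables, and

$$
\Psi_\rho(H)=R(1)\psi(1)-\int R(H(z))\,d\psi(z).
$$

This functional is bounded. It is weakly continuous at every continuous $H$, where it equals $\int\rho(H)\psi\,dH$.

Apply Sanov's theorem, and then Varadhan's lemma to the upper and lower semicontinuous envelopes of $\Psi_\rho$; see [25, Sections 4.3 and 6.2]. This gives

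$$
\frac1N\log L(w_N(\rho))\to\Phi(\rho):=\max_H\Big\{\Psi_\rho(H)-\int h\log h\Big\},
$$

where $H$ runs over distribution functions on $[0,1]$ with a density $h$. The maximum is attained because the sublevel sets of $\int h\log h$ are weakly compact.

For the second alternative, the limit is $\Phi(\gamma\rho)+R(1)\log C$. Thus, for $\rho,\rho'\in\mathcal C$ with equal integrals,

$$
\{\Phi(\rho)-\Phi(\rho')\}\{\Phi(\gamma\rho)-\Phi(\gamma\rho')\}\ge0. \tag{15}
$$

*Step 2: the maximizers.* A maximizing density $h$ is positive almost everywhere. Otherwise, moving mass $t$ to its zero set would improve the objective by $t\log(1/t)+O(t)$.

Replace $h$ by $h(1+t\chi)$, with $\chi$ bounded and $\int\chi h=0$, and differentiate at $t=0$. We obtain

$$
\log h(z)=\text{const}-\int_z^1\rho(H(s))\,d\psi(s)\quad\text{almost everywhere}. \tag{16}
$$

In particular, $\log h=O(\|\rho\|_\infty)$ uniformly. For small $\varepsilon$, the point $H(z_0)$ therefore lies in $\operatorname{int}I$, and $\psi\circ H^{-1}$ is not almost everywhere constant on $I$. It also follows that

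$$
\Phi(t\rho)/t\to\int\rho\psi\qquad(t\downarrow0). \tag{17}
$$

The function $\Phi$ is continuous in the supremum norm. Using $H$ as a trial function gives

$$
\Phi(\rho+\eta)\ge\Phi(\rho)+\int\eta\cdot(\psi\circ H^{-1}). \tag{18}
$$

Consequently, $\Phi$ can be strictly increased by arbitrarily small perturbations within $\mathcal C$ that preserve the integral.

*Step 3: iteration.* Suppose that $\int\rho=\int\rho'$ and $\Phi(\gamma\rho)>\Phi(\gamma\rho')$. Perturb $\rho'$ to $\rho''$, preserving the integral, so that $\Phi(\rho'')>\Phi(\rho')$ while still $\Phi(\gamma\rho)>\Phi(\gamma\rho'')$. By (15),

$$
\Phi(\rho)\ge\Phi(\rho'')>\Phi(\rho').
$$

Since $\gamma\mathcal C\subset\mathcal C$, this implication can be iterated. Together with (17), it shows that $\int\rho\psi>\int\rho'\psi$ implies $\Phi(\rho)>\Phi(\rho')$. By continuity, $\Phi(\rho)$ therefore depends only on $\int\rho$ and $\int\rho\psi$.

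*Step 4: a contradiction.* Fix $\rho\in\mathcal C$ and a maximizer $H$. Choose a continuous $\eta$, compactly supported in $\operatorname{int}I$, such that

$$
\int\eta=\int\eta\psi=0,\qquad \eta(H(z_0))\neq0,\qquad \rho\pm\eta\in\mathcal C .
$$

Such a function exists because a point mass is not a linear combination of two absolutely continuous measures.

By Step 3, $\Phi(\rho\pm\eta)=\Phi(\rho)$. Applying (18) with both signs shows that $H$ is also a maximizer for $\rho+\eta$. Subtracting the two versions of (16), we find that the measure $\eta(H(s))\,d\psi(s)$ is zero. This is false near $z_0$. ∎

For a proper likelihood ratio ordered alternative, $\mu=\ell(u)\,du+q\delta_1$. Here $\ell$ is nondecreasing, zero on $(0,p)$ and positive on $(p,1)$, and $p,q<1$. If $\ell$ is constant on $(p,1)$, the alternative has the form (2).

**Lemma A.4.** *Consider such an alternative, and let $p<p'\le1$. Suppose that for every fixed $n$, and all sequences of words $w_m,w_m'$ of content $(m,n)$ with*

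$$
p<\lim B_0(w_m)/m<\lim B_0(w'_m)/m<p',
$$

*we have $L(w_m)\le L(w_m')$ for large $m$. Then $\ell$ is constant on $(p,1)$ and $q=0$. The first conclusion needs the hypothesis only for words ending in $\mathsf x$.*

*Proof.* Take $p<s_0<s<s'<p'$ and $s'<z<1$. Apply (13) with $y_1\in(s_0,s)$, with $y_2,\dots,y_n\in(z,1)$, and with all $y_j'\in(s,s')$. This gives

$$
\ell(s_0)\,\ell(z)^{n-1}\le\ell(s')^n .
$$

Letting $n\to\infty$ yields $\ell(z)\le\ell(s')$. So $\ell$ is constant on $(p,1)$.

Now use (2) with $n=2$. The likelihood ratio is bounded on words ending in $\mathsf x$. If $q>0$, it tends to infinity along words with $A_0=1$ and $B_0/m\to s>p$. Hence $q=0$. ∎

We can now prove the theorem. By (2), $L$ is a strictly increasing function of $B_0$ for precedence type, and of $A_0$ for exceedance type. This proves the direct half.

Conversely, take two concordant proper likelihood ratio ordered alternatives. Suppose first that $p<\tilde p$. For fixed $n$ and $\tilde p<z<1$,

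$$
\tilde\ell(z)^n\,P\{\operatorname{Bin}(N,z)\le B_0\}\le\tilde L(w)\le\binom Nn P\{\operatorname{Bin}(m,\tilde p)\le B_0\}.
$$

The lower bound keeps only configurations in which all $Y$'s lie in $(z,1)$. The upper bound holds because every $X$ below $\tilde p$ precedes all the $Y$'s. If $B_0/m\to s\in(0,\tilde p)$, then letting $m\to\infty$ and $z\downarrow\tilde p$ gives

$$
\frac1m\log\tilde L\to-s\log\frac s{\tilde p}-(1-s)\log\frac{1-s}{1-\tilde p}.
$$

This limit is strictly increasing in $s$. By concordance, Lemma A.4 applies to the first alternative with $p'=\tilde p$, so that alternative has precedence type. Its likelihood ratio is then strictly increasing in $B_0$. Lemma A.4 with $p'=1$ shows that the second alternative also has precedence type.

The reflection $(X,Y)\mapsto(-Y,-X)$ preserves concordance and likelihood ratio order, and it interchanges $p$ and $q$. Hence $q\ne\tilde q$ implies that both alternatives have exceedance type.

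It remains to consider $p=\tilde p$ and $q=\tilde q$.

- If both densities are constant on $(p,1)$, the plots coincide.
- If neither is constant, Lemmas A.2 and A.3 give $\tilde\ell=C\ell$. Both densities integrate to $1-q$, so the plots again coincide.
- Suppose that only $\tilde\ell$ is constant. Properness gives $p>0$ or $q>0$, and by reflection we may assume $p>0$. On words ending in $\mathsf x$, (2) shows that $\tilde L$ is strictly increasing in $B_0$. Lemma A.4 then makes $\ell$ constant, a contradiction.

Thus two concordant members with different plots both have precedence type or both have exceedance type. Since the family contains two different plots, all its members have the same type. ∎

### Proof of Theorem 4.2

Exponential shifts have precedence type, and their reflections have exceedance type. This proves the direct half. Conversely, assume that all positive shifts are concordant.

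Let $E=\{f>0\}$. On the original scale, the density $\ell$ associated with the shift $\theta$ is

$$
\ell_\theta(x)=f(x-\theta)/f(x),\qquad x\in E .
$$

It is positive on $E_\theta=E\cap(E+\theta)$. All statements below about sets and functions are up to null sets.

We use the following fact twice. Let $h$ be bounded and measurable on $(-\infty,b)$. Suppose that each difference $h(\cdot-t_j)-h$ has one sign, for some sequence $t_j\downarrow0$. Then $h$ is monotone. Indeed, along a subsequence the signs agree, so the distributional derivative of $h$ has one sign.

*Step 1: $E$ is an interval.* By Lemma A.2, any two sets $E_\theta$ are nested. By Fubini's theorem, for almost every pair $x,x'\in E$ the sets

$$
\{\theta>0:x-\theta\in E\}\quad\text{and}\quad\{\theta>0:x'-\theta\in E\}
$$

are then nested as well. For almost every density point $x$ of $E$, we may let $x'\uparrow x$ through such points. The fact above shows that the indicator of $E$ is monotone on $(-\infty,x)$. Hence $E\cap(-\infty,x)$ is an interval ending at $x$. It follows that $E=(a,b)$, where either endpoint may be infinite.

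*Step 2: each $\ell_\theta$ is constant on $E_\theta$.* If $a$ is finite, then $E_\theta=(a+\theta,b)$. Apply assertion 2 of Lemma A.2 to the shifts $\theta'>\theta$, and let $\theta'\downarrow\theta$.

If $a=-\infty$, then $E_\theta=E$. Suppose that $T=\log\ell_{\theta_0}$ is not constant for some $\theta_0$. By Lemma A.2,

$$
\log\ell_\theta=\gamma(\theta)T+\text{const},\qquad\gamma(\theta)\ge0,\quad\gamma(\theta_0)=1 .
$$

The identity $\log\ell_{\theta+\theta_0}(x)=\log\ell_\theta(x)+T(x-\theta)$ gives

$$
T(x-\theta)=\kappa(\theta)T(x)+\text{const},\qquad \kappa(\theta)=\gamma(\theta+\theta_0)-\gamma(\theta). \tag{19}
$$

Applying (19) twice shows that $\kappa(2\theta)=\kappa(\theta)^2$. If $\kappa(\theta)=0$, then $\kappa(2^{-j}\theta)=0$ for all $j$, and $T$ would be constant. Hence $\kappa>0$ everywhere.

By (19), for each $t>0$ the sign of $T(x-t)-T(x)$ is invariant under translations of $x$ to the left. It is therefore constant. Applying the fact above to $\arctan T$, we see that $T$ is monotone.

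The singular part of each $\mu$ is now at most an atom at $1$. So Lemma A.3 applies on $(0,1)$ to the shifts $\theta_0$ and $2\theta_0$. But their exponent is $\gamma(2\theta_0)=1+\kappa(\theta_0)>1$, a contradiction.

*Step 3: identification of $F$.* For $0<\theta<b-a$, the alternative is proper and has the form (2), with

$$
p=F(a+\theta),\qquad q=1-F(b-\theta).
$$

At least one of $a,b$ is finite, since a shift does not leave $F$ unchanged. Different values of $\theta$ in this range therefore give different plots. By Theorem 4.1, either $q=0$ for all of them or $p=0$ for all of them.

In the first case, $a$ is finite, $b=\infty$, and shifting $F$ is the same as truncating it:

$$
1-F(x+\theta)=\{1-F(a+\theta)\}\{1-F(x)\}\qquad(x\ge a,\ \theta>0).
$$

Thus $X_1-a$ has no memory and is exponential. The second case follows by reflection. ∎
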